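# CUBIC AND LINEAR CONVERGENCE OF A PREDICTOR-CORRECTOR SMOOTHING METHOD FOR LINEAR PROGRAMS WITH MULTIPLE SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smoothing method of Engelke and Kanzow, used with the minimum function, is known to converge quadratically if its iterates tend to a strictly complementary solution. We ask which property of the linear program itself governs the speed. We assume strict feasibility and a starting point that satisfies the linear equations. Near a given solution, the predictor step reduces the residual uniformly from $O(\tau)$ to $O(\tau^3)$ if and only if the degenerate sign constraints there are linearly independent on the solution set. Hence, for a neighbourhood parameter $\beta>2\sqrt n$, the smoothing parameter $\tau$ converges at least cubically on every primal or dual nondegenerate program, with no assumption on the iterates. Some condition is needed. Suppose that three or more sign constraints define the same facet of the solution set. Then, after a column scaling, for an Armijo parameter below $1/2$ and all large $\beta$, the method converges only linearly from an open set of starting points. A shortest path problem with a tie gives an example without scaling.

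**Key Words.** Linear programs, smoothing method, degeneracy, strict complementarity, cubic convergence, linear convergence.

## 1 Introduction

We study the linear program

$$\min c^Tx\quad\text{s.t.}\quad Ax=b,\ x\ge0, \tag{1}$$

with $A\in\mathbb R^{m\times n}$, through its optimality conditions

$$A^T\lambda+s=c,\qquad Ax=b,\qquad x\ge0,\ s\ge0,\ x^Ts=0. \tag{2}$$

Our standing assumptions are that $A$ has rank $m$ and that the two linear equations have a solution with $x>0$ and $s>0$. The solution set $\mathcal S$ of (2) is then a nonempty polytope.

For interior-point methods, the shape of $\mathcal S$ does not matter. Their iterates accumulate only at strictly complementary solutions [8], and the standard predictor-corrector method reduces the duality gap quadratically however degenerate the program is [19].

Smoothing methods apply Newton's method to a smooth approximation $\Phi_\tau(w)=0$ of (2), and keep the iterates in a neighbourhood $\|\Phi_\tau(w)\|\le\beta\tau$. For $\beta>2\sqrt n$ this neighbourhood contains all of $\mathcal S$, so it does not keep the iterates away from the relative boundary of $\mathcal S$. The local theory therefore assumes either a nonsingularity condition, which makes $\mathcal S$ a singleton [1, 2, 3], or strict complementarity of the limit points [6, 10, 17]. The latter is a condition on the run and not on the data. Engelke and Kanzow [6, Section 5] leave open whether it holds automatically for their method.

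We ask what that method does at the boundary of $\mathcal S$, and which property of (1) decides whether it is still fast there. Call a solution *regular* if the sign constraints belonging to the indices with $x_i=s_i=0$ are linearly independent on $\mathcal S$ (Definition 2.3). For the minimum function, and for starting points satisfying the linear equations, we prove the following.

1. The predictor leaves a residual $O(\tau^3)$ uniformly near a solution if and only if that solution is regular. Otherwise the residual is not even uniformly $o(\tau)$ (Theorem 5.2).
2. If all solutions are regular and $\beta>2\sqrt n$, every infinite run satisfies $\tau_k\to0$ and $\tau_{k+1}=O(\tau_k^3)$. This covers all programs that are primal or dual nondegenerate (Theorem 5.3).
3. Suppose that three or more sign constraints define the same facet of $\mathcal S$. After a column scaling, for an Armijo parameter $\sigma<1/2$ and large $\beta$, this facet attracts an open set of starting points at a linear rate (Theorem 6.4).

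The third result answers the question in [6] negatively. It differs from the linear convergence result of Monteiro and Wright [13], which concerns complementarity problems with no strictly complementary solution. Linear programs always have one, and here the method fails to find it.

Fast convergence can also be obtained by adding a termination step [4] or by solving other subproblems [7]. A polynomial iteration bound for a different smoothing method appears in [5]. Our results concern the unmodified Algorithm 3.1 of [6].

Section 2 describes the solution set, and Section 3 states the method. Section 4 shows that $\tau_k\to0$. Cubic and linear convergence are treated in Sections 5 and 6, and Section 7 lists what remains open.

All norms are Euclidean, $e$ is the vector of ones, and $\mathrm{Id}$ is the identity matrix. Scalar functions and inequalities apply to vectors componentwise, and $z_-:=\max\{-z,0\}$.

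## 2 Smoothing Function and Solution Set

Let $\mathcal M$ be the $n$-dimensional affine space of all $w=(x,\lambda,s)$ that satisfy the linear equations in (2). On $\mathcal M$, define

$$\Phi_\tau(w):=x+s-\sqrt{(x-s)^2+4\tau^2},\qquad \Phi:=\Phi_0=2\min\{x,s\}.$$

Then $\mathcal S$ is the zero set of $\Phi$, and

$$\|\Phi_\tau(w)-\Phi(w)\|\le\kappa\tau,\qquad\kappa:=2\sqrt n. \tag{3}$$

Let $\mathcal B$ be the set of indices $i$ such that $x_i>0$ in some solution. We use the coordinates

$$(v_i,u_i):=\begin{cases}(x_i,s_i),&i\in\mathcal B,\\ (s_i,x_i),&i\notin\mathcal B,\end{cases}\qquad z:=v-u.$$

By the Goldman-Tucker theorem [18], we have $\mathcal S=\{w\in\mathcal M\mid u=0,\ v\ge0\}$, and some solution has $v>0$. In these coordinates,

$$\Phi_\tau(w)=2\big(u-\pi_\tau(z)\big),\qquad \pi_\tau(z):=\tfrac12\big(\sqrt{z^2+4\tau^2}-z\big),\qquad\pi_0(z)=z_-. \tag{4}$$

A *direction* is a difference of two points of $\mathcal M$. Let $\mathcal L$ be the space of all $\Delta v$ belonging to directions with $\Delta u=0$. It is the linear space parallel to $\mathcal S$.

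**Lemma 2.1** *Every direction satisfies $\Delta v^T\Delta u=0$. The map $w\mapsto z$ is an affine bijection from $\mathcal M$ to $\mathbb R^n$, and the range of $w\mapsto u$ is $\mathcal L^\perp$.*

**Proof.** We have $\Delta v^T\Delta u=\Delta x^T\Delta s=-(A\Delta x)^T\Delta\lambda=0$. Hence $\|\Delta z\|^2=\|\Delta v\|^2+\|\Delta u\|^2$, which gives the bijection. Adding $\ell\in\mathcal L$ to $\Delta v$ shows that $\ell^T\Delta u=0$. So the range of $u$ is a subspace of $\mathcal L^\perp$, and its dimension is $n-\dim\mathcal L$. □

From now on, distances in $\mathcal M$ are measured in the coordinate $z$. In particular, $\|u\|\le\operatorname{dist}(w,\mathcal S)$. We need three known estimates.

**Lemma 2.2**

*(a) (Robinson [14]) There is a constant $C$ with $\operatorname{dist}(w,\mathcal S)\le C\|\Phi(w)\|$ whenever $\|\Phi(w)\|$ is sufficiently small.*

*(b) (Hoffman [9]) For each matrix $G$ there is a constant $C$ such that every solvable system $G\xi\ge r$ has a solution with $\|\xi\|\le C\|r\|$.*

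*(c) (Stewart [15], Todd [16]) There is a constant $C$, depending only on $\mathcal L$, with the following property. If $H$ is diagonal and positive definite, $\ell\in\mathcal L$ and $H(a-\ell)\perp\mathcal L$, then $\|\ell\|\le C\|a\|$.*

We also use an elementary fact, which we call the *kernel bound*. If a linear map $F_1$ vanishes on the kernel of a linear map $F_2$, then $\|F_1\xi\|\le C\|F_2\xi\|$ for some constant $C$.

**Definition 2.3** *For $w^*\in\mathcal S$, let $J:=\{i\mid x_i^*=s_i^*=0\}$ and let $I$ be its complement. We call $w^*$* regular *if the functionals $\ell\mapsto\ell_i$, $i\in J$, are linearly independent on $\mathcal L$.*

By Lemma 2.1, $w^*$ is regular if and only if

$$w\in\mathcal M,\ u_I=0\quad\Longrightarrow\quad u=0. \tag{5}$$

Strictly complementary solutions are regular. All solutions are regular if and only if $|J|=\dim\mathcal S$ at every vertex of $\mathcal S$.

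The program is *primal nondegenerate* if, for each optimal $x$, the columns $A_i$ with $x_i>0$ span $\mathbb R^m$. It is *dual nondegenerate* if, for each optimal $s$, the columns $A_i$ with $s_i=0$ are linearly independent. Neither condition alone makes $\mathcal S$ a singleton. For fixed $A$, the first holds whenever $b$ avoids finitely many hyperplanes.

**Proposition 2.4** *If (1) is primal or dual nondegenerate, then all solutions are regular.*

**Proof.** The equation $u_I=0$ says that $s_i=0$ where $x_i^*>0$, and that $x_i=0$ where $s_i^*>0$. Under primal nondegeneracy, this forces $s=s^*$. In particular, the dual solution is unique, so $s_i^*>0$ for all $i\notin\mathcal B$. Hence $u=0$.

Under dual nondegeneracy, we obtain $x=x^*$ in the same way. Then $x_i^*>0$ for all $i\in\mathcal B$, and again $u=0$. □

## 3 Predictor-Corrector Smoothing Method

Put $\mathcal N(\beta):=\{(w,\tau)\in\mathcal M\times(0,\infty)\mid\|\Phi_\tau(w)\|\le\beta\tau\}$. The following method is Algorithm 3.1 of [6] with the minimum function, termination tolerance zero, and a starting point in $\mathcal M$.

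**Algorithm 3.1**

*(S.0) Choose $\beta>0$, $\rho,\sigma\in(0,1)$ and $(w^0,\tau_0)\in\mathcal N(\beta)$. Set $k:=0$.*

*(S.1) Stop if $w^k\in\mathcal S$.*

*(S.2) (Predictor) Find the direction with $\Phi'_{\tau_k}(w^k)\Delta w=-\Phi(w^k)$, and put $w':=w^k+\Delta w$. Stop if $w'\in\mathcal S$. Let $j\ge0$ be the least integer with $(w',\rho^j\tau_k)\notin\mathcal N(\beta)$. If $j\ge2$, accept the step by setting $(\hat w^k,\hat\tau_k):=(w',\rho^{j-1}\tau_k)$. Otherwise set $(\hat w^k,\hat\tau_k):=(w^k,\tau_k)$.*

*(S.3) (Corrector) Find the direction with $\Phi'_{\hat\tau_k}(\hat w^k)\Delta w=-\Phi_{\hat\tau_k}(\hat w^k)$. Set $w^{k+1}:=\hat w^k+t\Delta w$, where $t\in\{1,\rho,\rho^2,\dots\}$ is maximal subject to*

$$\|\Phi_{\hat\tau_k}(w^{k+1})\|^2\le(1-2\sigma t)\|\Phi_{\hat\tau_k}(\hat w^k)\|^2.$$

*Set $\tau_{k+1}:=(1-\gamma)\hat\tau_k$, where $\gamma\in\{1,\rho,\rho^2,\dots\}$ is maximal subject to $\|\Phi_{\tau_{k+1}}(w^{k+1})\|\le\beta\tau_{k+1}$.*

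*(S.4) Increase $k$ by one and return to (S.1).*

The predictor is a Jacobian smoothing step in the sense of [3, 11]. It is shown in [6] that the method is well defined, and that $\tau_k\to0$ if an infinite run has an accumulation point [6, Proposition 4.1].

For a pair $(w,\tau)$, let $H$ be the diagonal matrix with entries

$$h_i:=-\pi_\tau'(z_i)=\frac12\Big(1-\frac{z_i}{\sqrt{z_i^2+4\tau^2}}\Big)\in(0,1).$$

By (4), the point $w'=w+\Delta w$ reached by a full step satisfies

$$u'=z_--H\Delta z\ \ \text{(predictor)},\qquad u'=\pi_\tau(z)-H\Delta z\ \ \text{(corrector)}. \tag{6}$$

Equivalently, $u'+Hz'=f$, where

$$f=\tfrac12|z|+(H-\tfrac12\mathrm{Id})z\ \ \text{(predictor)},\qquad f=\frac{2\tau^2}{\sqrt{z^2+4\tau^2}}\ \ \text{(corrector)}. \tag{7}$$

If $z_i$ stays in a compact subset of $(0,\infty)$, then

$$\pi_\tau(z_i)=\tau^2/z_i+O(\tau^4),\qquad h_i=\tau^2/z_i^2+O(\tau^4). \tag{8}$$

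## 4 Global Convergence

In [6], boundedness of the iterates is proved only for the penalized NCP-functions, and the local theory assumes that $\tau_k\to0$. We first remove this assumption. The proof uses the concavity of $\Phi_\tau$, a property exploited earlier by Burke and Xu [1].

**Proposition 4.1** *Every infinite run of Algorithm 3.1 satisfies $\tau_k\to0$ and $\operatorname{dist}(w^k,\mathcal S)=O(\tau_k)$. In particular, it is bounded.*

**Proof.** By (3) and Lemma 2.2 (a), it suffices to prove $\tau_k\to0$. Suppose that $\tau_k\downarrow\bar\tau>0$. Then no predictor step is accepted from some index $k_0$ on. The vectors $r^k:=\frac12\Phi_{\tau_k}(w^k)$ are bounded. The vectors

$$u^k-r^k=\pi_{\tau_k}(z^k),\qquad v^k-r^k=\pi_{\tau_k}(-z^k)$$

are positive, and their componentwise product is $\tau_k^2e$.

Fix a strictly feasible point $w^\circ$. Choose $\delta>0$ so small that $v^\circ,u^\circ\ge\delta\tau_0^2e$ and that, for $k=k_0$, the point $w^{k_0}$ solves the system

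$$\bar w\in\mathcal M,\qquad \bar v\ge r^k+\delta\tau_k^2e,\qquad\bar u\ge r^k+\delta\tau_k^2e. \tag{9}$$

We claim that (9) is solvable for all $k\ge k_0$. Let $\bar w$ solve it for some $k$, and let $t$ be the corrector stepsize. Concavity gives $\tilde r:=\frac12\Phi_{\tau_k}(w^{k+1})\le(1-t)r^k$. Hence $\tilde w:=(1-t)\bar w+tw^\circ$ satisfies $\tilde v,\tilde u\ge\tilde r+\delta\tau_k^2e$.

Put $\alpha:=\tau_{k+1}^2/\tau_k^2$. Since $\pi_\tau$ is nonnegative and concave as a function of $\tau^2$, we have $\pi_{\tau_{k+1}}\ge\alpha\pi_{\tau_k}$. This means that

$$r^{k+1}\le\alpha\tilde r+(1-\alpha)u^{k+1},\qquad r^{k+1}\le\alpha\tilde r+(1-\alpha)v^{k+1}.$$

Therefore $\alpha\tilde w+(1-\alpha)w^{k+1}$ solves (9) for $k+1$, which proves the claim.

By Lemma 2.2 (b), the systems (9) have a bounded sequence of solutions $\bar w^k$. The identity $(v^k-\bar v^k)^T(u^k-\bar u^k)=0$ can be written as

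$$(\bar u^k-r^k)^T(v^k-r^k)+(\bar v^k-r^k)^T(u^k-r^k)=n\tau_k^2+(\bar v^k-r^k)^T(\bar u^k-r^k).$$

The right-hand side is bounded. On the left, the positive vectors $v^k-r^k$ and $u^k-r^k$ have coefficients of at least $\delta\bar\tau^2$. So $\{w^k\}$ is bounded, and [6, Proposition 4.1] gives the contradiction $\bar\tau=0$. □

## 5 Cubic Convergence

In this section, $w'=w+\Delta w$ is the result of a predictor step at $(w,\tau)$. Our first lemma replaces the step estimate of [6, 17] and needs no strict complementarity.

**Lemma 5.1** *There is a constant $C$ such that $\|\Delta z\|\le C(\|\Delta u\|+\|z_-\|)$ for all $w\in\mathcal M$ and $\tau>0$.*

**Proof.** By the kernel bound, $\Delta z=\ell+r$ with $\ell\in\mathcal L$ and $r=O(\|\Delta u\|)$. Since $h_i>1/2$ whenever $z_i<0$, we have $\|H^{-1}z_-\|\le2\|z_-\|$. By (6) and Lemma 2.1, the vector $u'=H(H^{-1}z_--r-\ell)$ is orthogonal to $\mathcal L$. Now apply Lemma 2.2 (c). □

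**Theorem 5.2** *Let $\beta>0$ and $w^*\in\mathcal S$. The following statements are equivalent:*

*(a) $w^*$ is regular.*

*(b) $\|\Phi(w')\|=O(\tau^3)$ as $(w,\tau)\to(w^*,0)$ in $\mathcal N(\beta)$.*

*(c) $\|\Phi(w')\|=o(\tau)$ as $(w,\tau)\to(w^*,0)$ in $\mathcal N(\beta)$.*

**Proof.** (a) ⇒ (b). Lemma 2.2 (a), (3) and (4) give $u=O(\tau)$ and $z_-=O(\tau)$. By (5) and the kernel bound, $u'=O(\|u_I'\|)$. Since $z_I^*>0$, formulas (6) and (8) then yield $u'=O(\tau^2\|\Delta z\|)$. Lemma 5.1 now gives $\Delta z=O(\tau+\tau^2\|\Delta z\|)$. Hence

$$\Delta z=O(\tau),\qquad u'=O(\tau^3).$$

It remains to estimate $z'_-$. If $z_i'<0$, then $z_i<\|\Delta z\|=O(\tau)$, so $h_i$ is bounded away from zero. Since $h_i<1$, it follows from (6) that

$$z_i'=z_i+\frac{(z_i)_-}{h_i}-\frac{u_i'}{h_i}\ge-\frac{u_i'}{h_i}.$$

Thus $z'_-=O(\tau^3)$, and (b) follows from (4).

(b) ⇒ (c) is clear.

(c) ⇒ (a). Suppose that (c) holds and $w^*$ is not regular. By (5), there is a direction $\bar w$ with $\bar u_I=0$ and $0<\|\bar u\|<\beta/4$. The space $\mathcal L$ contains a vector that is positive on $J$, because a strictly complementary solution exists. Adding a large multiple of it, we may assume that $\bar z_J>0$ and $\|1/\bar z_J\|<\beta/8$.

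Consider $w:=w^*+\tau\bar w$ for small $\tau$. Then $z>0$, so $\pi_\tau(z)\le\tau^2/z$ and $\|\Phi_\tau(w)\|\le\frac34\beta\tau+O(\tau^2)$. Hence $(w,\tau)\in\mathcal N(\beta)$.

By (c) and Lemma 2.2 (a), we have $u'=o(\tau)$, that is, $\Delta u=-\tau\bar u+o(\tau)$. Lemma 5.1 gives $\Delta z=O(\tau)$. For $i\in J$, the number $h_i$ does not depend on $\tau$, so (6) gives $\Delta z_J=o(\tau)$. Since $\bar u_I=0$, we obtain

$$0=\Delta u^T\Delta v=\|\Delta u\|^2+\Delta u^T\Delta z=\tau^2\|\bar u\|^2+o(\tau^2),$$

a contradiction. □

We can now state the main positive result.

**Theorem 5.3** *Let $\beta>\kappa$. If all accumulation points of an infinite run of Algorithm 3.1 are regular, then*

$$\tau_k\to0,\qquad\tau_{k+1}=O(\tau_k^3),\qquad\operatorname{dist}(w^k,\mathcal S)=O(\tau_k).$$

*In particular, this holds for every infinite run if all solutions are regular, and hence if (1) is primal or dual nondegenerate.*

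**Proof.** By Proposition 4.1, only the cubic estimate remains. The run is bounded, so Theorem 5.2, applied along convergent subsequences, gives a constant $C$ with $\|\Phi(w')\|\le C\tau_k^3$ in every iteration.

By (3), we have $(w',t)\in\mathcal N(\beta)$ for all $t\ge C\tau_k^3/(\beta-\kappa)$. The integer $j$ in (S.2) therefore satisfies $\rho^j\tau_k<C\tau_k^3/(\beta-\kappa)$. For large $k$, the step is accepted and $\tau_{k+1}\le\hat\tau_k=O(\tau_k^3)$. The last statement follows from Proposition 2.4. □

## 6 Linear Convergence

Theorem 5.2 shows that single predictor steps can be poor near an irregular solution. We now show that the method can keep returning to such steps.

Let $\mathcal F$ be a facet of $\mathcal S$. Let $J$ be the set of indices for which $v_i$ vanishes on $\mathcal F$, and let $I$ be its complement. The functionals $v_i$, $i\in J$, vanish on a common hyperplane of the affine hull of $\mathcal S$. Hence $\{\ell_J\mid\ell\in\mathcal L\}=\mathbb Ry$ for some vector $y>0$. We number the elements of $J$ by $0,\dots,d$, and make the following assumption throughout this section.

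**Assumption 6.1** *We have $y=(1,g,\dots,g)\in\mathbb R^{d+1}$, where either*

*(a) $d=2$ and $g=5/2$, or*

*(b) $g\ge1$ and $(d-2)g^2>1$.*

Scaling a column of $A$ and the corresponding entry of $c$ multiplies $v_i$ by an arbitrary positive factor. So **every facet with $|J|\ge3$ satisfies Assumption 6.1 after a column scaling**, with $g=5/2$. If $y=e$ and $|J|\ge5$, no scaling is needed.

Let $\mathcal L_0:=\{\ell\in\mathcal L\mid\ell_J=0\}$, and let $w^*$ maximize $\sum_{i\in I}\log v_i$ on $\mathcal F$. Then

$$z_J^*=0,\qquad z_I^*>0,\qquad\sum_{i\in I}\ell_i/z_i^*=0\quad\forall\ell\in\mathcal L_0. \tag{10}$$

Let $Q$ be the orthogonal projector onto $y^\perp$, and let $R:=\mathrm{Id}-2Q$ be the corresponding reflection.

Consider a point $w\in\mathcal M$ with $u_I=0$. Lemma 2.1 gives $u_J\perp y$. Since $\mathcal S$ is the product of the primal and dual solution sets, $J$ lies either in $\mathcal B$ or in its complement. In the first case, the point $(x,\lambda^*,s^*)$ has $u=0$ and the same $v_J$ as $w$. In the second case, the same is true of $(x^*,\lambda,s)$. Either way $v_J\in\mathbb Ry$, and so $u_J=-Qz_J$.

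The kernel bound therefore gives, for all points and all directions,

$$u_J=-Qz_J+O(\|u_I\|),\qquad\operatorname{dist}(\Delta z,\mathcal L_0)=O(\|\Delta u_I\|+\|\Delta z_J\|). \tag{11}$$

The idea of the proof is as follows. For large $\beta$, the corrector is computed where $|z_J|\gg\tau$, and it lands where $|z_J|\ll\tau$. There, the predictor is close to the norm-preserving map $z_J\mapsto R|z_J|$, which is a Peaceman-Rachford step [12]. This step can send the iterate back to the same wrong sign pattern.

To make this precise, let $E:=\operatorname{diag}(1,0,\dots,0)$ and

$$\mathcal O:=\{\zeta\in\mathbb R^{d+1}\mid\zeta_0<0,\ \zeta_1,\dots,\zeta_d>0\}.$$

If we write $\zeta=\xi y-a$ with $a\perp y$, the equation $(E-Q)\zeta=f$ becomes $\xi=f_0$ and $a_i=f_i$ for $i\ge1$. So $E-Q$ is nonsingular. On $\mathcal O$, define

$$\Gamma(\zeta):=(E-Q)^{-1}\frac1{|\zeta|},\qquad T(\zeta):=R\,|\Gamma(\zeta)|.$$

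Explicitly,

$$\Gamma_0(\zeta)=\frac1{|\zeta_0|}+g\sum_{i=1}^d\frac1{\zeta_i},\qquad\Gamma_i(\zeta)=\frac g{|\zeta_0|}-\frac1{\zeta_i}\quad(i\ge1).$$

We say that $\zeta'$ is *$\eta$-close* to $\zeta$ if $\|\zeta'-\zeta\|\le\eta\|\zeta\|$.

**Lemma 6.2** *There are cones $\mathcal C'\subset\mathcal C\subset\mathcal O$, with $\mathcal C'$ nonempty and open, and a number $\eta\in(0,1/2)$ such that:*

*(a) Every vector that is $\eta$-close to an element of $T(\mathcal C)$ lies in $\mathcal C'$. Every vector that is $\eta$-close to an element of $\mathcal C'$ lies in $\mathcal C$.*

*(b) Every $\zeta\in\mathcal C$ satisfies*

$$\min_i|\zeta_i|\ge\eta\|\zeta\|,\qquad\|R\zeta-|\zeta|\|\ge\eta\|\zeta\|,\qquad\eta\le\|\zeta\|\,\|\Gamma(\zeta)\|\le1/\eta.$$

**Proof.** We show that $T$ has an attracting invariant ray. Put $\omega:=dg^2$. For $\zeta=(-p,q,\dots,q)\in\mathcal O$, we have

$$pq\,\Gamma(\zeta)=(q+dgp,\ gq-p,\dots,gq-p).$$

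Applying $R=2yy^T/(\omega+1)-\mathrm{Id}$ to the absolute value gives $pq\,T(\zeta)=(-p',q',\dots,q')$. Here $(p',q')^T=M(p,q)^T$, with

$$M=\begin{pmatrix}dg&-1\\1&g\end{pmatrix}\ \text{ if }p<gq,\qquad M=\frac1{\omega+1}\begin{pmatrix}dg(\omega-3)&3\omega-1\\3\omega-1&-g(\omega-3)\end{pmatrix}\ \text{ if }p>gq.$$

Under Assumption 6.1 (a), the first matrix has the eigenvalues $\mu=9/2$ and $\mu'=3$. The eigenvector $(p,q)=(2,1)$ of $\mu$ satisfies $p<gq$.

Under Assumption 6.1 (b), we have $\omega>1+2g^2\ge3$. The second matrix is symmetric, with positive trace and positive off-diagonal entries. Its eigenvalues therefore satisfy $\mu>|\mu'|$, and $\mu$ has a positive eigenvector $(p,q)$ with

$$\frac pq-\frac qp=\frac{(d+1)g(\omega-3)}{3\omega-1}=g-\frac1g+\frac{(\omega+1)(\omega-1-2g^2)}{g(3\omega-1)}>g-\frac1g.$$

Hence $p>gq$.

In both cases, $\bar\zeta:=(-p,q,\dots,q)$ satisfies $T(\bar\zeta)=\frac\mu{pq}\bar\zeta$, and $T$ is smooth near $\bar\zeta$. In both cases, the second row of $M$ also gives $\mu q>2p$.

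Consider the induced map $\zeta\mapsto pT(\zeta)/|T_0(\zeta)|$ on the hyperplane $\zeta_0=-p$. Its derivative at the fixed point $\bar\zeta$ has the eigenvalue $\mu'/\mu$ in the direction $(0,1,\dots,1)$. For $a=(0,a_1,\dots,a_d)$ with $\sum a_i=0$, we have $\Gamma'(\bar\zeta)a=a/q^2$ and $Ra=-a$. So all other eigenvalues have modulus $p/(\mu q)<1/2$.

In a suitable norm, the induced map therefore sends a small closed ball around $\bar\zeta$ into a concentric open ball of smaller radius. Let $\mathcal C$ and $\mathcal C'$ consist of the positive multiples of these two balls. For small $\eta$, statements (a) and (b) follow by homogeneity and compactness. Here we use that $R\zeta\ne|\zeta|$ on $\mathcal O$, because $y^TR\zeta=y^T\zeta<y^T|\zeta|$. □

The next lemma shows that the indices in $I$ have a negligible effect.

**Lemma 6.3** *Fix $L>0$. Let $\|z-z^*\|$ and $\tau$ be sufficiently small, and let $\|u_I\|+\|z_J\|\le L\tau$. Then a full predictor or corrector step at $(w,\tau)$ satisfies*

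$$u_I'=O(\tau^2),\qquad z_J'=(H_J-Q)^{-1}f_J+O(\tau^2).$$

*Moreover, $z'-z=O(\tau)$ for the predictor, and $z'-z^*=O(\|z-z^*\|^2+\tau)$ for the corrector.*

**Proof.** Put $\theta:=0$ for the predictor and $\theta:=1$ for the corrector. By (6) and (8), for $i\in I$,

$$u_i'=\tau^2(\theta\tilde\pi_i-\tilde h_i\Delta z_i),\qquad\tilde\pi_i=1/z_i+O(\tau^2),\quad\tilde h_i=1/z_i^2+O(\tau^2).$$

Hence $u_I'=O(\tau^2+\tau^2\|\Delta z\|)$. By (7) and (11),

$$(H_J-Q)z_J'=f_J+O(\|u_I'\|),\qquad f_J=O(\tau).$$

The matrix $2(H_J-Q)=R+(2H_J-\mathrm{Id})$ has a bounded inverse, because $R$ is orthogonal and $\|2H_J-\mathrm{Id}\|\le L/\sqrt{L^2+4}<1$. Thus $\Delta u_I$ and $\Delta z_J$ are $O(\tau+\tau^2\|\Delta z\|)$.

By (11), it follows that $\Delta z=\ell+r$ with $\ell\in\mathcal L_0$ and $r=O(\tau+\tau^2\|\ell\|)$. Since $u'\perp\mathcal L_0$,

$$\sum_{i\in I}\tilde\ell_i\big(\theta\tilde\pi_i-\tilde h_i(\ell_i+r_i)\big)=0\qquad\forall\tilde\ell\in\mathcal L_0. \tag{12}$$

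Taking $\tilde\ell=\ell$ gives $\ell=O(\theta+\|r\|)$. Hence $\ell=O(\theta+\tau)$ and $r=O(\tau)$. This proves all assertions but the last.

For the corrector, we have

$$\frac1{z_i}-\frac{\Delta z_i}{z_i^2}=\frac1{z_i^*}-\frac{z_i'-z_i^*}{z_i^2}+O(\|z-z^*\|^2)\qquad(i\in I).$$

So (10) and (12) give

$$\sum_{i\in I}\tilde\ell_i\,\frac{z_i'-z_i^*}{z_i^2}=O(\|z-z^*\|^2+\tau)\,\|\tilde\ell\|.$$

By (11), the vector $z'-z^*$ is within $O(\tau)$ of $\mathcal L_0$. Taking its projection onto $\mathcal L_0$ as $\tilde\ell$ completes the proof. □

**Theorem 6.4** *Let Assumption 6.1 hold, and let $\rho\in(0,1)$ and $\sigma\in(0,1/2)$. There are positive constants $\beta_0,\underline c,\overline c$, depending only on $d,g,\rho,\sigma$, with the following property.*

*For each $\beta\ge\beta_0$, the neighbourhood $\mathcal N(\beta)$ contains a nonempty open subset $\mathcal U$ of $\mathcal M\times(0,\infty)$ such that every run of Algorithm 3.1 starting in $\mathcal U$ is infinite. The run converges to the solution $w^*$, which is not strictly complementary, and for all $k$,*

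$$\frac{\underline c}{\beta^2}\le\frac{\tau_{k+1}}{\tau_k}\le\frac{\overline c}{\beta^2}\le\frac12,\qquad\operatorname{dist}(w^k,\mathcal S)\ge\frac{\underline c}{\beta}\,\tau_k.$$

**Proof.** Put

$$\kappa':=2\sqrt{d+1}+1,\qquad c_1:=\frac{\eta^2}{3(1-\rho)},\qquad c_2:=\frac{18}{\eta\rho(1-\rho)}.$$

Below, "for large $\beta$" refers to a bound that depends only on $d,g,\rho,\sigma$, and we always take $\beta\ge2\kappa'$. Once $\beta$ is fixed, we use Lemma 6.3 with $L:=1+3\beta/\eta$ and choose $\varepsilon>0$ small. The $O$-constants may depend on $\beta$ and on the program, but not on $\varepsilon$.

Let $\mathcal U$ be the open set of pairs $(w,\tau)$ with

$$0<\tau<\varepsilon^2,\qquad\|z-z^*\|<\varepsilon,\qquad\|u_I\|<\tau^{3/2},$$

$$c_1\tau/\beta<\|z_J\|<c_2\tau/\beta,\qquad R|z_J|\in\mathcal C'.$$

*Step 1: properties of $\mathcal U$.* For $\|z-z^*\|\le2\varepsilon$ and $t\le\varepsilon^2$, formulas (4), (8) and (11) give

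$$\|\Phi(w)\|=\|Rz_J-|z_J|\|+O(\|u_I\|),\qquad\|\Phi_t(w)-\Phi(w)\|\le\kappa't. \tag{13}$$

On $\mathcal U$ we thus have $\|\Phi_\tau(w)\|\le(3c_2/\beta+\kappa')\tau$. So $\mathcal U\subset\mathcal N(\beta)$ for large $\beta$.

At every solution, $z_J$ is a nonnegative multiple of $y$, and so $R|z_J|\ge0$. On $\mathcal U$, the component of $R|z_J|$ with index $0$ is at most $-\eta\|z_J\|$. Since $\zeta\mapsto R|\zeta|$ is nonexpansive,

$$\operatorname{dist}(w,\mathcal S)\ge\eta c_1\tau/\beta\qquad\text{on }\mathcal U. \tag{14}$$

By Lemma 2.1, every $u$ with $u_I=0$ and $u_J\perp y$ occurs on $\mathcal M$. Adding elements of $\mathcal L$, we can prescribe $z_J$ arbitrarily while keeping $u_I=0$ and $z-z^*=O(\|z_J\|)$. Taking for $z_J$ a small positive multiple of $\Gamma(\zeta)$, with $\zeta\in\mathcal C$, shows that $\mathcal U$ is nonempty.

*Step 2: the predictor.* Let $(w,\tau)\in\mathcal U$ and $D:=2H_J-\mathrm{Id}$. Then $\|D\|\le c_2/(2\beta)$. Lemma 6.3 and (7) give $u_I'=O(\tau^2)$, $\|z'-z^*\|\le2\varepsilon$, and

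$$z_J'=(R+D)^{-1}(|z_J|+Dz_J)+O(\tau^2).$$

Since $\|z_J\|>c_1\tau/\beta$, the vector $z_J'$ is $\eta$-close to $R|z_J|$ for large $\beta$ and small $\varepsilon$. Lemma 6.2 and (13) now yield

$$z_J'\in\mathcal C,\qquad\frac{c_1\tau}{2\beta}\le\|z_J'\|\le\frac{2c_2\tau}\beta,\qquad\frac\eta2\|z_J'\|\le\|\Phi(w')\|\le3\|z_J'\|. \tag{15}$$

In particular, $w'\notin\mathcal S$. For large $\beta$ we have $\|\Phi(w')\|\le\rho\beta\tau/2$. By (13), both $(w',\tau)$ and $(w',\rho\tau)$ then lie in $\mathcal N(\beta)$. So the step is accepted and $\hat w=w'$.

By construction, $(\hat w,\hat\tau)$ lies in $\mathcal N(\beta)$ and $(\hat w,\rho\hat\tau)$ does not. Using (13) and (15), we obtain

$$\frac\rho2\beta\hat\tau\le\|\Phi(\hat w)\|\le\frac32\beta\hat\tau,\qquad\frac\rho6\beta\hat\tau\le\|\hat z_J\|\le\frac3\eta\beta\hat\tau, \tag{16}$$

and therefore

$$\frac{\eta c_1}{6\beta^2}\le\frac{\hat\tau}\tau\le\frac{12c_2}{\rho\beta^2}. \tag{17}$$

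The upper bound is below $1/2$ for large $\beta$. The lower bound gives $\hat u_I=O(\hat\tau^2)$, so Lemma 6.3 applies at $(\hat w,\hat\tau)$.

*Step 3: the corrector.* Let $w^+$ be the result of a full corrector step. We have $\hat z_J\in\mathcal O$ and $|\hat z_i|\ge\eta\rho\beta\hat\tau/6$ for $i\in J$. Hence, as $\beta\to\infty$, we have $H_J\to E$ and $f_i|\hat z_i|/(2\hat\tau^2)\to1$, at rates that depend only on $\eta$ and $\rho$. Lemma 6.2 (b) and (16) give

$$\frac{2\eta^2}3\,\frac{\hat\tau}\beta\le\|2\hat\tau^2\Gamma(\hat z_J)\|\le\frac{12}{\eta\rho}\,\frac{\hat\tau}\beta.$$

By Lemma 6.3, the vector $z_J^+$ is therefore $\eta$-close to $2\hat\tau^2\Gamma(\hat z_J)$ for large $\beta$ and small $\varepsilon$. Then $R|z_J^+|$ is $\eta$-close to $2\hat\tau^2T(\hat z_J)\in T(\mathcal C)$, and so it lies in $\mathcal C'$.

With $\tau^+:=(1-\rho)\hat\tau$, the choice of $c_1$ and $c_2$ gives $c_1\tau^+/\beta<\|z_J^+\|<c_2\tau^+/\beta$. Lemma 6.3 also gives $u_I^+=O(\hat\tau^2)$ and

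$$z^+-z^*=O(\|z-z^*\|^2+\tau)=O(\varepsilon^2). \tag{18}$$

Consequently, $(w^+,\tau^+)\in\mathcal U$.

*Step 4: the algorithm selects $(w^+,\tau^+)$.* For large $\beta$, it follows from (13) and (16) that

$$\|\Phi_{\hat\tau}(w^+)\|\le2\kappa'\hat\tau,\qquad\|\Phi_{\hat\tau}(\hat w)\|\ge(\rho\beta/2-\kappa')\hat\tau.$$

Since $\sigma<1/2$, the stepsize $t=1$ is accepted for large $\beta$. The value $\gamma=1$ is rejected, because $w^+\notin\mathcal S$ by (14). The value $\gamma=\rho$ is accepted, because $\mathcal U\subset\mathcal N(\beta)$.

By induction, the run stays in $\mathcal U$. The stated bounds follow from (14) and (17), and (18) gives $w^k\to w^*$. □

The hypotheses are met by a very simple program.

**Example 6.5** A network consists of two directed routes from a source to a sink, with no other node in common. The first route has five arcs and the second has $n-5\ge1$ arcs. All arc lengths are positive, and the two routes have the same total length. Let (1) be the shortest path problem, written as a unit flow problem with one redundant node equation removed.

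The feasible flows carry $\xi\in[0,1]$ on the first route and $1-\xi$ on the second. All of them are optimal, so $\mathcal S$ is a segment. The point with $\xi=1/2$, $\lambda=0$ and $s=c$ is strictly feasible. The endpoint $\xi=0$ is a facet with $d=4$ and $g=1$, so Theorem 6.4 applies.

The bound $\beta_0$ does not depend on $n$. For $n\ge\beta_0^2/4$, linear convergence therefore occurs for *every* $\beta>\kappa$. Parts (a)–(d) of [6, Assumption 5.1] then hold, while part (e) and the quadratic convergence of [6, Theorem 5.8] both fail.

A four-variable example, again for large $\beta$, is given by $c=0$ and the constraints $2x_2=5x_1$, $2x_3=5x_1$, $x_1+x_4=1$, $x\ge0$. It satisfies Assumption 6.1 (a).

## 7 Concluding Remarks

The accuracy of the Jacobian smoothing predictor is decided by linear independence of the degenerate sign constraints on the solution set. This is weaker than strict complementarity, and it can hold on all of $\mathcal S$. When it fails, the method can converge only linearly, even on a shortest path problem. The convergence factor in our construction is of order $\beta^{-2}$, so the loss concerns the order of convergence and may cost few iterations at moderate accuracy.

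The criterion is exact for the predictor estimate, but for entire runs a gap remains between Theorems 5.3 and 6.4. For example, we do not know whether a facet defined by exactly two sign constraints can cause linear convergence. We have also not treated the other NCP-functions of [6], or the three-step variant implemented there.
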